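# Universal Online Learning with Bounded Losses: How Much Memory You Need

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Cosson and Hanneke showed that universal online learning with unbounded losses reduces to memorization. We determine how much memory it takes with bounded losses. The inputs form an arbitrary stochastic process on a separable metric space, the target is any measurable function, and the learner keeps $b_t$ bits at time $t$. We attach to the process a number $\kappa$, its *load*, which compares $b_t$ with the number of cells of a measurable partition visited in $O(b_t)$ consecutive rounds. With $q$ labels and any unbounded sublinear budget, universal consistency in probability is achievable if and only if $\kappa\log_2q\le1$. The same threshold holds for arbitrary noisy responses. For bounded regression the condition is $\kappa=0$, and it has an almost sure counterpart. A rule with ideal hashing is then optimistically universal within the same budget. For classification no rule is, even with a constant factor more memory. Finally, for every $c>0$, $ct$ bits suffice for all processes that are learnable with unlimited memory, and one such process defeats every sublinear budget.

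## 1 Introduction

**Online learning.** A learner receives inputs $\mathbb X=(X_t)_{t\ge1}$ from a space $\mathcal X$, one at a time. After seeing $X_t$ it predicts $\hat Y_t\in\mathcal Y$, observes $Y_t=f^*(X_t)$, and pays $\ell(\hat Y_t,Y_t)$. It is *weakly consistent* if its average loss tends to zero in probability, and *strongly consistent* if this happens almost surely.

**Universal online learning.** Hanneke [14] asked which processes allow consistency for every measurable $f^*$, and whether a single rule, called *optimistically universal*, succeeds under all of them. For unbounded losses, Blanchard, Cosson and Hanneke [4] proved that the learnable processes are those taking finitely many values almost surely, so that memorization suffices. For bounded near-metric losses, Blanchard [2] proved that the strongly learnable processes are those satisfying condition SMV: for every countable measurable partition, almost surely only $o(T)$ cells are visited by time $T$. This answer does not depend on the label space [3]. For the usual label spaces it does not depend on noise either [7].

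These results put no limit on storage, and the rule of [2] can keep a linear number of examples. Blanchard, Hanneke and Jaillet [5] showed that learning under SMV can be split into generalization on inputs seen a few times and individual treatment of inputs that recur. Memorization thus survives in the bounded case, but these works do not say how much is needed. Memory bounds are known for particular tasks, including parity learning [18], expert advice [19] and certain long-tailed problems [8]. We know of none for universal learning under general processes.

**Question:** *If the learner may keep $b_t$ bits at time $t$, which processes admit universal learning? Can one rule serve all of them?*

**Summary of contributions.** A *budget* is a nondecreasing sequence of integers $1\le b_t\le t$ tending to infinity. It is *sublinear* if $b_t=o(t)$. For an interval of times $I$, write $b_I=b_{\min I}$, and let $N_{\mathcal P}(I)$ be the number of cells of a partition $\mathcal P$ visited by $(X_t)_{t\in I}$. A *$b$-schedule* is a division $\mathcal I$ of $\mathbb N$ into intervals with $\sup_{I\in\mathcal I}|I|/b_I<\infty$. Our condition is a measurable analogue of Denning's *working set* [11].

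**Condition WS$(\kappa,b)$** *For every countable measurable partition $\mathcal P$ of $\mathcal X$, every $b$-schedule $\mathcal I$ and every $\varepsilon>0$,*
$$D_T:=\frac1T\sum_{I\in\mathcal I,\ I\subset[1,T]}|I|\,\mathbf 1\{N_{\mathcal P}(I)>(\kappa+\varepsilon)b_I\}\longrightarrow0\quad\text{in probability.}$$

The *load* $\kappa_b(\mathbb X)$ is the least $\kappa\ge0$ for which this holds, or $\infty$ if there is none. The *strong load* $\bar\kappa_b(\mathbb X)$ is defined likewise with almost sure convergence. Let $\mathrm{WUOL}(b)$ and $\mathrm{SUOL}(b)$ be the classes of processes that admit weak and strong universal learning with budget $b$. Our main result gives the exact threshold for classification.

**Theorem 1.** *Let $|\mathcal Y|=q<\infty$ and let $b$ be sublinear. Then*
$$\mathbb X\in\mathrm{WUOL}(b)\iff\kappa_b(\mathbb X)\log_2q\le1.$$
*In that case some $b$-bit rule is weakly consistent under $\mathbb X$ for arbitrary responses.*

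The learner therefore pays for the labels of the cells in use and for nothing else. It does so without knowing the partition, and without room to record which cells are in use. For regression the threshold moves to zero.

**Theorem 2.** *Let $\mathcal Y$ be infinite and compact, and let $b$ be any budget. Then $\mathbb X\in\mathrm{WUOL}(b)$ if and only if $\kappa_b(\mathbb X)=0$, and $\mathbb X\in\mathrm{SUOL}(b)$ if and only if $\bar\kappa_b(\mathbb X)=0$. The same conditions suffice for arbitrary responses.*

Thus the label space matters once memory is limited. It also affects optimistic universality. We call a rule *tagged* if it has access to an ideal random hash of its inputs. Theorems 1 and 2 hold for tagged and untagged rules alike.

**Theorem 3.**

1. *If $\mathcal Y$ is infinite and compact, one tagged $b$-bit rule is weakly universally consistent on all of $\mathrm{WUOL}(b)$ and strongly universally consistent on all of $\mathrm{SUOL}(b)$.*
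2. *If $\mathcal X$ is uncountable, no untagged rule is weakly universally consistent on all of $\mathrm{SUOL}(b)$, whatever finite number of bits it is allotted at each time.*
3. *If $\mathcal X=[0,1]$, $\mathcal Y$ is finite and $b$ is sublinear, then for every integer $C\ge1$, no tagged $Cb$-bit rule is weakly universally consistent on all of $\mathrm{WUOL}(b)$.*

**Outline of paper.** Section 2 sets up the model, proves the lower bound and treats processes of load zero. Section 3 contains the memorization scheme behind Theorem 1, and Section 4 extends it to general processes. Section 5 draws consequences, including the results on linear memory. Section 6 completes Theorem 3, and Section 7 lists open questions.

## 2 Background and Preliminaries

### 2.1 Formal setup

**Input and value spaces.** The space $\mathcal X$ is separable metric, with its Borel sets. All its partitions are countable and measurable. The space $\mathcal Y$ is compact metric with at least two points. The loss $\ell:\mathcal Y^2\to[0,1]$ is continuous and vanishes exactly on the diagonal. We write $\log$ for $\log_2$.

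**Online learning rule.** A *$b$-bit rule* has a fixed initial state $S_1$ and is given by measurable maps
$$\hat Y_t=f_t(S_t,X_t,R),\qquad S_{t+1}=g_t(S_t,X_t,Y_t,R)\in\{0,1\}^{b_{t+1}}.$$
The seed $R$ is uniform on $[0,1]$ and independent of the data. The seed, the clock and computation within a round are free. The budget counts all information about the data that is carried between rounds.

A *tagged* rule receives a tag along with each input. The tag is a fresh independent uniform variable on $[0,1]$ when the input is new, and it is repeated whenever that input is repeated.

**Learning task.** A rule is weakly (strongly) *universally consistent* under $\mathbb X$ if it is weakly (strongly) consistent for every measurable $f^*$. More generally, let $(Y_t)$ be jointly distributed with $\mathbb X$ in any way, the data being independent of the learner's randomness. Put
$$\mathrm{Reg}_T(f)=\sum_{t\le T}\big(\ell(\hat Y_t,Y_t)-\ell(f(X_t),Y_t)\big).$$
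The rule is weakly (strongly) consistent *for arbitrary responses* if $\mathrm{Reg}_T(f)_+/T\to0$ in probability (almost surely), for all such responses and all measurable $f$.

**Standard tools.** We use two facts about fixed sequences of losses in $[0,1]$.

- With $q$ experts, Hedge has expected regret at most $2\sqrt{n\ln q}$ after any number $n$ of rounds [10, Theorem 2.3]. It stores only $n$ and the cumulative losses. When the experts are constant labels, the label counts determine these.
- With $K\ge2$ arms and $n$ rounds of bandit feedback, EXP3 has expected regret at most $3\sqrt{nK\ln K}$ [1, Corollary 3.2].

### 2.2 Necessary condition

Fix distinct labels $y_1,\dots,y_q$. By compactness there is $\gamma>0$ such that no prediction has loss below $\gamma$ against two of them. Call a loss of at least $\gamma$ a *mistake*. As in [4, 14], the lower bound uses a target that is random on the cells of a partition.

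**Proposition 4.** *Let $|\mathcal Y|\ge q\ge2$. If a tagged $b$-bit rule is weakly universally consistent under $\mathbb X$, then $\kappa_b(\mathbb X)\le1/\log q$. If it is strongly universally consistent, then $\bar\kappa_b(\mathbb X)\le1/\log q$.*

**Proof.** Fix $\mathcal P$, $\varepsilon$, and a schedule with $|I|\le Lb_I$. Give the cells of $\mathcal P$ independent uniform labels among $y_1,\dots,y_q$. Condition on $\mathbb X$, the seed and the tags.

Consider an interval with $N:=N_{\mathcal P}(I)>(1/\log q+\varepsilon)b_I$. Then $b_I\le N\log q-2cN$ for some $c=c(q,\varepsilon)>0$. Choose $\theta\in(0,1/2)$ with $h(\theta)+\theta\log q\le c$, where $h$ is the binary entropy.

Call a labeling of these $N$ cells *easy* if, from some state at time $\min I$, the rule makes at most $\theta N$ mistakes on the $N$ first visits within $I$. An easy labeling is determined by that state, the positions of these mistakes among the first visits, and the correct labels there. Indeed, we can replay the rule and read every other label off its prediction. So the number of easy labelings is at most
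$$2^{b_I}2^{h(\theta)N}q^{\theta N}\le2^{-cN}q^N.$$
The expected loss in $I$ is therefore at least $\gamma(1-2^{-c})\theta N\ge c'|I|$, where $c'=\gamma(1-2^{-c})\theta\varepsilon/L$. Hence
$$\mathbb E\Big[\frac1T\sum_{t\le T}\ell(\hat Y_t,Y_t)\ \Big|\ \mathbb X\Big]\ge c'D_T.$$

In the weak case, dominated convergence over the random target gives $\mathbb ED_T\to0$. In the strong case, Fubini's theorem and conditional dominated convergence give $D_T\to0$ almost surely. ∎

### 2.3 Random partitions and exceptional sets

Fix $\mathbb X$ and let $\mu=\sum_t2^{-t}\,\mathrm{Law}(X_t)$. Following [4], choose $\delta_t>0$ so small that two distinct points among $X_1,\dots,X_{2t}$ lie within $\delta_t$ with probability at most $2^{-t}$. By Borel–Cantelli, almost surely, for all large $t$,
$$\text{distinct points among }X_1,\dots,X_{2t}\text{ are more than }\delta_t\text{ apart.}\tag{1}$$

**Lemma 5.** *Let $A_1\supset A_2\supset\cdots$ be measurable with $\mu(A_t)\to0$. There is a partition such that almost surely, for all large $t$, distinct points of $\{X_1,\dots,X_{2t}\}\cap A_t$ lie in distinct cells.*

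**Proof.** Cut each $A_s\setminus A_{s+1}$ into countably many cells of diameter at most $\delta_s$. Add the cells $\mathcal X\setminus A_1$ and $\bigcap_sA_s$. The last one is almost surely never visited. Two points of $A_t$ sharing any other cell are within $\delta_s$ for some $s\ge t$. Now apply (1) at time $s$. ∎

Let the *grid* $\mathcal G_t$ be the partition generated by the first $\lfloor\frac12\log b_t\rfloor$ terms of a sequence enumerating a base of $\mathcal X$. The grids are nested, generate the Borel sets, and satisfy $|\mathcal G_t|\le\sqrt{b_t}$.

**Lemma 6.** *Let $f$ be measurable with finitely many values. There are decreasing sets $A_t$ with $\mu(A_t)\to0$ such that $f$ agrees outside $A_t$ with a $\mathcal G_t$-measurable function.*

**Proof.** On each cell of $\mathcal G_t$, let $\phi_t$ be a most likely value of $f$ under $\mu$. By martingale convergence, $\mu$-almost every $x$ satisfies $\phi_t(x)=f(x)$ for all large $t$. Take $A_t=\bigcup_{s\ge t}\{\phi_s\ne f\}$. ∎

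**Hashing without tags.** A *hash function* for an interval $I$ gives the distinct inputs of $I$ independent uniform values in a finite set. A tagged rule obtains countably many independent hash functions by splitting the digits of the tags.

As observed in [4], labeling every point of an uncountable space independently does not give a measurable partition. The remedy there is to randomize at a scale adapted to the process, and we use it too. For an interval starting at $t$, cut $\mathcal X$ into cells of diameter at most $\delta_t$, and use the seed to give the cells independent values. Conditionally on the data, this is a true hash function whenever $I\subset[1,2t]$ and (1) holds.

Our rules are assembled from sub-rules. For each sub-rule, these two conditions almost surely fail on only finitely many intervals, which does not affect its asymptotic regret. We may therefore describe the rules with tags. Each has an untagged version, depending on $(\delta_t)$, with the same guarantee under $\mathbb X$.

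### 2.4 Sufficient condition: zero load

The next procedure adapts the separation of repeated inputs in [5] to a short window and a hash table.

**The window rule.** Suppose there are $q$ labels. Fix an integer $k\ge2$, and put $r=\lceil k^2\ln q\rceil$. The rule is given a window of $w$ rounds, a finite partition $\mathcal G$ and a measurable set $E$. It hashes inputs into $kw$ slots. A round is *frequent* if at least $r$ earlier rounds of the window used the same slot, and *rare* otherwise.

- Each slot runs its own copy of Hedge over the labels, on its frequent rounds.
- Rare rounds with input in $E$ are *deferred* to a procedure specified later.
- Each cell of $\mathcal G$ runs its own copy of Hedge on the remaining rare rounds whose inputs it contains.

Every point has at most $r$ rare rounds. The state consists of the number of rare rounds of each slot and the label counts of each copy of Hedge. These are $kw(q+1)+q|\mathcal G|$ nonnegative integers with sum at most $2w$. In unary they occupy at most
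$$2kqw+q|\mathcal G|\quad\text{bits.}\tag{2}$$

**Lemma 7.** *Fix the data in the window, and let $f$ agree outside $A$ with a $\mathcal G$-measurable function. Given the hash values, the expected regret against $f$ on the non-deferred rounds is at most*
$$\frac{2w}k+2\sqrt{|\mathcal G|w\ln q}+Z+\#\{t\text{ rare}:X_t\in A\setminus E\},$$
*where $Z$ is a function of the hash values with $\mathbb EZ\le w/k$ and $\operatorname{Var}Z\le w$.*

**Proof.** At most $w/r$ slots have frequent rounds. By Cauchy–Schwarz, their total regret against any choice of one label per slot is at most $2w\sqrt{(\ln q)/r}\le2w/k$.

Let $n_x$ count the occurrences of $x$ in the window. In each slot choose the label $f(x)$ of a point with largest $n_x$. Replacing these labels by $f$ costs at most
$$Z=\sum_{\{x,x'\}}\min(n_x,n_{x'})\,\mathbf 1\{x,x'\text{ share a slot}\},$$
where the sum is over pairs of distinct points. The indicators are pairwise independent with mean $1/(kw)$. The weights and their squares are at most $n_xn_{x'}$, and these products sum to at most $w^2$. This gives both moment bounds.

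Likewise, the cells of $\mathcal G$ have total regret at most $2\sqrt{|\mathcal G|w\ln q}$ against any $\mathcal G$-measurable function. Replacing that function by $f$ costs at most the last term. ∎

**Proposition 8.** *For every $\mathcal Y$ and $b$, there is a tagged $b$-bit rule that is consistent for arbitrary responses, weakly whenever $\kappa_b(\mathbb X)=0$ and strongly whenever $\bar\kappa_b(\mathbb X)=0$.*

**Proof.** For $k\ge2$, choose a measurable retraction $\pi_k$ of $\mathcal Y$ onto a finite set of size $q_k\ge2$ with $|\ell(y,y')-\ell(\pi_ky,\pi_ky')|\le1/k$ for all $y,y'$. Put $c_k=2^{-k-3}/(kq_k)$.

Sub-rule $k$ cuts time into consecutive windows $J$ of length $\lceil c_kb_J\rceil$. In each it runs the window rule on the responses $\pi_kY_t$, with grid $\mathcal G_{\min J}$ and $E=\emptyset$. By (2), it uses at most $2^{-k-1}b_J$ bits from some window on, and we start it there.

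Fix $f$. Apply Lemma 6 to $\pi_k\circ f$, and let $\mathcal P$ be the partition given by Lemma 5 for the resulting sets. Almost surely, in all late windows the last term of Lemma 7 is at most $rN_{\mathcal P}(J)$. For every $\varepsilon>0$, with $D_T$ taken at $\kappa=0$,
$$\sum_{J\subset[1,T]}N_{\mathcal P}(J)\le\varepsilon T/c_k+TD_T.$$
These terms therefore sum to $o(T)$ in the assumed mode of convergence. The grid terms also sum to $o(T)$.

Given the data, the variables $Z_J$ are independent, and
$$\sum_J\frac{\operatorname{Var}Z_J}{(\max J)^2}\le\sum_tt^{-2}<\infty.$$
By Kolmogorov's strong law they sum to at most $T/k+o(T)$ almost surely. Given also the hash values, the predictions are independent, so the regret is almost surely within $o(T)$ of its conditional mean. Rounding costs $2T/k$, and the unfinished window costs at most $T/k+1$. Thus sub-rule $k$ has regret at most $6T/k+o(T)$.

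Run all started sub-rules in parallel, using at most $b_t/2$ bits. To combine them, cut time into consecutive stretches, the one starting at $t$ having $n=\lceil b_t^{1/4}\rceil$ rounds. In each, run Hedge over the started sub-rules of index at most $n$, with losses rounded to multiples of $1/n$. This takes $O(n\log n)$ bits, so it fits in the budget from some time on, and its expected regret in the stretch is $o(n)$. Its draws are conditionally independent, so almost surely its loss exceeds that of each fixed sub-rule by at most $o(T)$. Let $k\to\infty$. ∎

When $\mathcal Y$ is infinite, Proposition 4 applies with every $q$. Together with Proposition 8, this proves Theorem 2 and the first part of Theorem 3.

## 3 Main Result

Theorem 1 rests on a finite statement: the labels of $m$ unknown points can be learned online with slightly fewer than $m\log q$ bits and small regret, whatever the order and the noise.

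Offline, such storage is the *retrieval* problem, where $(1+o(1))\log q$ bits per point suffice [12]. When points arrive one at a time from a large universe, exact retrieval needs $\Omega(\log\log m)$ bits per point [15, 16]. We avoid this cost by letting small groups of points take turns in an uncompressed workspace. The length of a turn is chosen at random among many scales, an idea from selective prediction due to Drucker [13]; see also Qiao and Valiant [17].

**Proposition 9.** *Let $|\mathcal Y|=q$, let $k,r\ge2$ be integers and let $\eta>0$. There is an integer $M$ such that, for all large $m$, some algorithm using a hash function and at most $(1-\frac1{3k})m\log q$ bits has the following guarantee.*

*Take any fixed sequence of $n$ examples, divided into $M$ consecutive batches, the current batch number being known to the algorithm. Suppose that it contains at most $m$ distinct points, each at most $r$ times per batch. Then the expected regret against any function $f$ is at most $n/k+\eta Mm$.*

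*The memory bound holds even on sequences that violate these assumptions.*

**Proof.** Choose an integer $K$ with $r(3+2\sqrt q)/K\le\eta$. For a multiple $B$ of $k$, put $H=KB$ and $M=H^{K^3}$. Since $\log M$ grows logarithmically in $B$, we can fix $B$ so large that
$$\frac{Kq\lceil\log(rM+1)\rceil}B\le\frac1{4k}.\tag{3}$$
Set $u=\lceil Km/B\rceil$ and $s=\lceil(1+\frac1{4k})m/B\rceil$. Hash each point $x$ to a *bucket* $j(x)\in\{1,\dots,B\}$ and to one of $u$ slots in that bucket.

For $0\le d\le K^3$, divide the batches into consecutive *segments of level $d$*, each with $H^d$ batches. A segment $W$ of level $d+1$ has children $W_1,\dots,W_H$ of level $d$. We need two lemmas, proved below.

**Lemma 10.** *There is a codebook of at most $uq^{s+1}$ words in $\mathcal Y^u$ such that every labeling of at most $s$ slots extends to a codeword.*

**Lemma 11.** *Attach a vector of $[0,r]^q$ to each batch, and let $v(W)$ be the average of these vectors over a segment $W$. Choose uniformly $d\in\{0,\dots,K^3-1\}$, then a segment $W$ of level $d+1$, and then $j\in\{1,\dots,B\}$. Then $\mathbb E\|v(W)-v(W_j)\|_2\le r\sqrt q/K$.*

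The algorithm draws $d$ uniformly from $\{0,\dots,K^3-1\}$ using the seed. In each segment $W$ of level $d+1$, it starts afresh and proceeds as follows.

1. During $W_j$, for $j\le(1-1/k)B$, it counts the labels received by each slot of bucket $j$. Counters are capped at $rM$.
2. At the end of that child, it assigns to each nonempty slot a label of least total loss on the counted examples. If at most $s$ slots are nonempty, it stores the index of a codeword extending this assignment. Otherwise it stores an arbitrary index. It then erases the counters.
3. During $W_{B+1},\dots,W_H$, it predicts from the stored codeword of the input's bucket, if there is one. All other predictions are arbitrary.

By (3), the counters take at most $m/(4k)+O(1)$ bits. The indices take at most
$$\Big(1-\frac1k\Big)Bs\log q+O(\log m)\le\Big(1-\frac3{4k}\Big)m\log q+O(\log m)$$
bits. This gives the memory bound for large $m$.

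Fix a point $x$ with $n_x\le rM$ occurrences. Call it *served* if $j(x)\le(1-1/k)B$, no other point shares its slot, and its bucket receives at most $s$ points. The first condition fails with probability $1/k$, and the second with probability at most $1/K$. For large $m$, the third fails with probability at most $1/K$, by Chebyshev's inequality. So the event that $x$ is not served contributes at most $n_x/k+2rM/K$ to the expected regret.

Attach to each batch the vector whose coordinate $y$ is the total loss of the label $y$ on the occurrences of $x$ in that batch. If $x$ is served, the label stored for it in $W$ minimizes the coordinates of $v(W_{j(x)})$. This is also true when $x$ is absent from that child, since the vector is then zero.

Write $|W|$ for the number of batches in $W$. The first $B$ children contain at most $r|W|/K$ occurrences of $x$. The regret on a served point within $W$ is therefore at most
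$$\frac{r|W|}K+2|W|\,\|v(W)-v(W_{j(x)})\|_2.$$
This bound is nonnegative, so we may drop the restriction that $x$ is served when taking expectations. The bucket $j(x)$ is uniform and independent of $d$. Summing over $W$ and applying Lemma 11 gives at most $rM(1+2\sqrt q)/K$.

Altogether, $x$ contributes at most $n_x/k+\eta M$. Sum over the points. ∎

**Proof of Lemma 10.** Draw $uq^{s+1}$ independent uniform words. A given labeling of at most $s$ slots has no extension among them with probability at most $e^{-uq}$. There are at most $(q+1)^u<e^{uq}$ partial labelings. ∎

**Proof of Lemma 11.** Let $\Phi_d\in[0,qr^2]$ be the mean of $\|v(W)\|_2^2$ over the segments of level $d$. Since $v(W)$ is the average of the vectors of its children, the mean of $\|v(W)-v(W_j)\|_2^2$ over $W$ of level $d+1$ and $j\le H$ equals $\Phi_d-\Phi_{d+1}$. Restricting to $j\le B$ multiplies this mean by at most $K$. The average over $d$ telescopes and is at most $qr^2/K^2$. Apply Jensen's inequality. ∎

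## 4 Extension to General Processes

We now prove Theorem 1. Necessity is Proposition 4, so assume that $b$ is sublinear and $\kappa_b(\mathbb X)\le1/\log q$.

Proposition 9 cannot be applied to all inputs, because the process may mix inputs that must be memorized with many new ones. The learner must tell these apart without spending bits. It will memorize only inputs that are much more likely at the present time than under $\mu$.

**Blocks.** Fix $k\ge2$. Put $r=\lceil k^2\ln q\rceil$ and $c=1/(32k^2q)$, and take $M$ from Proposition 9 with $\eta=c/(2k)$. Cut time into consecutive *blocks*, a block $I$ consisting of $M$ windows of length $\lceil cb_I\rceil$. The blocks form a $b$-schedule. Set
$$m_I=\Big\lfloor\Big(1+\frac1{6k}\Big)\frac{b_I}{\log q}\Big\rfloor.$$

**Inputs to memorize.** Call $[2^i,2^{i+1})$ *epoch* $i$. Let $\nu_i$ be the average of the laws of $X_t$ over this epoch, so that $\nu_i\ll\mu$. Define
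$$E_i(\lambda)=\Big\{\frac{d\nu_i}{d\mu}>\lambda\Big\},\qquad\text{so that }\mu(E_i(\lambda))\le1/\lambda.$$
A block $I$ inside epoch $i$ is *overfull* if its inputs include more than $m_I$ distinct points of $E_i(\lambda)$. Let $F_i(\lambda)$ be the fraction of the epoch covered by overfull blocks.

**Lemma 12.** *There is $\lambda<\infty$ with $\limsup_i\mathbb EF_i(\lambda)\le1/k$.*

**Proof.** Otherwise there are $i_1<i_2<\cdots$ with $\mathbb EF_{i_j}(2^j)>1/k$. The sets
$$A_t=\bigcup_{j:\ 2^{i_j}\ge t}E_{i_j}(2^j)$$
decrease, and $\mu(A_t)\to0$. Take $\mathcal P$ from Lemma 5 and use its conclusion at $t=2^{i_j}$. Almost surely, for large $j$, every block of epoch $i_j$ that is overfull for $\lambda=2^j$ satisfies
$$N_{\mathcal P}(I)\ge m_I+1>\Big(1+\frac1{6k}\Big)\frac{b_I}{\log q}.$$
Hence $F_{i_j}(2^j)\le2D_{2^{i_j+1}}$, with $\kappa=1/\log q$ and $\varepsilon=\kappa/(6k)$. The right side tends to zero in probability and the left side is bounded, a contradiction. ∎

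**The $k$-th sub-rule.** Fix such a $\lambda$. On a block $I$ inside epoch $i$, run the window rule on each window, with grid $\mathcal G_{2^i}$ and $E=E_i(\lambda)$. Pass the deferred rounds to the algorithm of Proposition 9, with $m=m_I$ and one batch per window. All these procedures use independent randomness and restart with each block. On blocks that cross an epoch boundary, and on finitely many initial blocks, predict a fixed label.

By (2), on all late blocks the memory used is at most
$$\Big(1-\frac1{3k}\Big)\Big(1+\frac1{6k}\Big)b_I+\frac{b_I}{16k}+o(b_I)\le\Big(1-\frac1{12k}\Big)b_I.\tag{4}$$

Fix the response process and a measurable $f$, and take $(A_t)$ from Lemma 6. Condition on the data. By Lemma 7, the expected regret on the non-deferred rounds of a block $I$ inside epoch $i$ is at most
$$3|I|/k+o(|I|)+\#\{t\in I:X_t\in A_{2^i}\setminus E_i(\lambda)\}.\tag{5}$$
Given also the window hashes, the deferred examples form a fixed sequence. If $I$ is not overfull, this sequence satisfies the assumptions of Proposition 9. Since $m_I\le2b_I$, its expected regret is at most $|I|/k+\eta Mm_I\le2|I|/k$. On overfull blocks we use the bound $|I|$.

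Now average over the data. Summed over epoch $i$, the last term of (5) has expectation at most
$$2^i\nu_i\big(A_{2^i}\setminus E_i(\lambda)\big)\le2^i\lambda\mu(A_{2^i})=o(2^i).$$
By Lemma 12, overfull blocks cover at most $2T/k+o(T)$ of the first $T$ rounds in expectation. Since $b$ is sublinear, the blocks crossing an epoch boundary and the unfinished block cover $o(T)$ rounds.

Finally, given the data, the regrets of different blocks are independent. Each block starting by time $T$ has length $O(b_T)$, so the conditional variance of $\mathrm{Reg}_T(f)$ is $O(Tb_T)=o(T^2)$. Sub-rule $k$ therefore satisfies
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\,\mathrm{Reg}_T(f)_+\le\frac7k.\tag{6}$$

**Choosing among the sub-rules.** The time at which (6) takes effect depends on $f$, so we select $k$ from the data. Only one sub-rule fits in memory at a time, which makes the selection a bandit problem.

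Put $n_t=\lfloor\min\{(t/b_{2t})^{1/3},b_t^{1/4}\}\rfloor$, which tends to infinity. Choose integers $k_t\to\infty$ with $k_t\le\sqrt{n_t}$, growing so slowly that (4) holds for every $k\le k_t$ on all blocks starting at or after $t$.

From some large time on, cut time into *phases*. The phase starting at $t$ consists of $n=n_t$ *trials* of $\lceil t/n^2\rceil$ rounds each. Its length is $o(t)$. In this phase, run a fresh copy of EXP3 with arms $2,\dots,k_t$.

When arm $k$ is chosen for a trial, run sub-rule $k$ on those of its blocks that lie inside the trial, and predict a fixed label elsewhere. The loss reported to EXP3 is the loss at one round of the trial, drawn uniformly using the seed.

The history of EXP3 consists of an arm and two labels per trial. It takes $O(n\log n)=o(b_t/k_t)$ bits. By (4), the whole rule is therefore a $b$-bit rule, provided the first phase starts late enough.

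Give each block of each sub-rule its own randomness, so that its predictions are defined whether or not it is run. Condition on this randomness and on the data. Given also the sampled rounds, EXP3 faces a fixed table of losses, and its expected regret is at most $3\sqrt{nk_t\ln k_t}=o(n)$. The sampled round of a trial is independent of the arm chosen for that trial. The same bound therefore holds for the average losses over the trials.

For fixed $k$, the blocks cut by the two ends of a trial have length $O(b_{2t})=o(t/n^2)$. So the expected excess loss over sub-rule $k$ is at most a vanishing fraction of the length of the phase. The phases are conditionally independent and have length $o(t)$, so the total excess up to time $T$ has conditional variance $o(T^2)$.

The combined rule thus satisfies (6) for every $k$. This proves Theorem 1. ∎

**A remark on countable spaces.** If $\mathcal X$ is countable, replace every $E_i(\lambda)$ by $\mathcal X$. The last term of (5) vanishes, Lemma 12 follows from the partition into singletons, and hash functions can be read from the seed. The rule then does not depend on the process. It is weakly optimistically universal with exactly the given budget.

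## 5 Consequences on the memory needed for learning

**Stationary processes.** Suppose that all $X_t$ have the same law. If $|I|\le Lb_I$, dominated convergence gives
$$\mathbb EN_{\mathcal P}(I)\le\sum_{A\in\mathcal P}\min\{1,Lb_I\,\mathbb P(X_1\in A)\}=o(b_I).\tag{7}$$
So the load is zero for every budget. Weak universal learning is possible with arbitrarily slowly growing memory, even for arbitrary responses.

**Every constant factor matters.** Let $b$ be sublinear. Cut time into consecutive *periods*, the one starting at $t$ having length $\lceil\sqrt{tb_t}\rceil$. We record two facts.

**(P1)** In any $b$-schedule, the intervals not contained in a period cover $o(T)$ of the first $T$ rounds. Indeed, each contains the first round of some period $J$ and has length $O(b_J)=o(|J|)$.

**(P2)** For each $\varepsilon>0$, the periods during which $b$ grows by a factor above $1+\varepsilon$ cover $o(T)$ of the first $T$ rounds. Indeed, their initial budgets grow geometrically, so their lengths sum to $O(\sqrt{Tb_T})$.

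On an infinite space, consider a deterministic sequence that cycles through $\lceil\alpha b_J\rceil$ new points in each period $J$. Its load is at most $\alpha$ by (P1). It is at least $\alpha$ by (P1) and (P2), using a partition that isolates these points and intervals of length $\lceil\alpha\rceil b_I$.

If $b'$ is a budget with $b'_t/b_t\to\beta>1$, then $\kappa_{b'}=\kappa_b/\beta$. Taking $\alpha=\beta/\log q$, Theorem 1 gives $\mathrm{WUOL}(b)\subsetneq\mathrm{WUOL}(b')$.

**The full class SMV.** Learning every SMV process takes linear memory, and any linear amount is enough.

**Corollary 13.** *For every $c\in(0,1]$, every SMV process belongs to $\mathrm{SUOL}(b)$ with $b_t=\lceil ct\rceil$. There is an SMV process on $[0,1]$ that belongs to $\mathrm{WUOL}(b)$ for no sublinear $b$.*

**Proof.** If $b_t=\lceil ct\rceil$, the intervals of a $b$-schedule satisfy $\max I=O(b_I)$. Under SMV we get $N_{\mathcal P}(I)\le N_{\mathcal P}([1,\max I])=o(b_I)$ almost surely. Proposition 8 gives the first claim.

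For the second we use repeated samples, similar to constructions in [6]. Let $p(i)\in\{1,\dots,i\}$ take every positive integer value infinitely often, and set $X_1=0$. In epoch $i\ge1$, with $p=p(i)$, draw $2^{i-p}$ independent uniform points from $\Delta_p=(2^{-p},2^{1-p}]$ and cycle through them.

Fix a partition, and let $a_i2^i$ be the number of cells visited in epoch $i$. Then $a_i\le2^{-p(i)}$. For fixed $p$, finitely many cells cover all but an arbitrarily small fraction of $\Delta_p$. Hoeffding's inequality and Borel–Cantelli then give $a_i\to0$ almost surely along $\{i:p(i)=p\}$. Hence $a_i\to0$, and SMV holds.

Given a sublinear $b$, choose $i_p$ with $p(i_p)=p$ and $p\,b_{2^{i_p+1}}\le2^{i_p-p}$. Partition each $\Delta_p$ so finely that the draws of epoch $i_p$ fall in distinct cells with probability at least $1/2$. Consider the schedule with $|I|=Lb_I$. On that event, for $p\ge L$, every interval inside epoch $i_p$ visits $Lb_I$ cells. These intervals cover a fraction of the epoch tending to one. Thus $\kappa_b(\mathbb X)\ge L$ for every $L$, and Proposition 4 applies. ∎

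## 6 Discussion on optimistic universality

We prove the two negative parts of Theorem 3. Fix distinct labels $y_1,y_2$, and define mistakes as in Section 2.2. The first proof shows that the dependence of our measurable partitions on the process cannot be removed.

**Proof of Theorem 3, part 2.** Fix an untagged rule with finitely many states at each time, and call $(j!,(j+1)!]$ stage $j$. Let $\Theta_j(x,R)$ be the finite table that lists, for each time of the stage, each state and each label $y_1,y_2$, the next state on input $x$ and whether the prediction is a mistake.

Measurable maps from $[0,1]$ to a finite set form a separable space under the distance $\mathbb P(\Theta(R)\ne\Theta'(R))$. Since $\mathcal X$ is uncountable, there are distinct points $x_j,x'_j$, not used earlier, whose tables agree with probability at least $1/2$.

During stage $j$, choose each input from $\{x_j,x'_j\}$ by a fair coin. Let $f^*$ equal $y_2$ on the points $x'_j$ and $y_1$ elsewhere. When the tables agree, at least one of the two inputs causes a mistake in every state. So each round after the first is a mistake with probability at least $1/4$.

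On the other hand, a late interval of a $b$-schedule meets at most two stages, and so contains at most four distinct inputs. The strong load is zero, and the process is in $\mathrm{SUOL}(b)$ by Proposition 8. ∎

The next proof shows that a learner who does not know the process must pay to recognize the inputs it has memorized. It uses the counting argument for approximate membership of Carter et al. [9].

**Proof of Theorem 3, part 3.** Put $\alpha=1/\log q$. To each period $J$ attach a fixed list of $m=\lceil\alpha b_J\rceil$ points. Independently at each $t\in J$, let $X_t$ be a uniform entry of the list with probability $1/2$, and a fresh uniform point of $[0,1]$ otherwise. By (P1) and (7), the load is at most $\alpha$ for every choice of lists. So the process is in $\mathrm{WUOL}(b)$. Let $f^*$ equal $y_2$ on all listed points and $y_1$ elsewhere.

Fix a tagged $Cb$-bit rule. Draw the entries of the lists independently and uniformly, and assign their tags in advance. The tagged entries are then independent uniform points of $[0,1]^2$.

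Given $R$, a time $t$ and a state $\sigma$ determine the set $G_{t,\sigma}\subset[0,1]^2$ of tagged inputs on which the prediction is not a mistake for $y_2$. Call $t$ *hard* if no set $G_{t,\sigma}$ of area at most $\zeta$ contains at least half of the current list. If $b_t\le2b_J$, a union bound gives
$$\mathbb P(t\text{ is not hard}\mid R)\le2^{2Cb_J}\,2^m\,\zeta^{m/2}\le\tfrac14\tag{8}$$
for a small enough $\zeta=\zeta(C,q)\in(0,1)$.

At a hard time, either $G_{t,S_t}$ has area above $\zeta$, or it misses at least half of the list. In the first case a fresh input causes a mistake with probability at least $\zeta$. In the second, a listed input does so with probability at least $1/2$.

By (P2), the expected average loss stays bounded away from zero. By dominated convergence, it fails to tend to zero for some fixed choice of lists. ∎

## 7 Conclusion and Open Directions

The load determines which processes can be learned with a given memory. Its critical value is $1/\log|\mathcal Y|$, read as zero for infinite compact label spaces, and noise does not change it.

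For almost sure convergence with finitely many labels, our results are not exact. They show that $\bar\kappa_b(\mathbb X)=0$ is sufficient and $\bar\kappa_b(\mathbb X)\le1/\log q$ is necessary. The direct analogue of Theorem 1 is false, as we prove in Appendix A.

**Proposition 14.** *Let $|\mathcal Y|=q<\infty$. There are a sublinear budget $b$ and a process on $[0,1]$ with $\bar\kappa_b(\mathbb X)\le1/\log q$ and $\mathbb X\notin\mathrm{SUOL}(b)$.*

**Open Problem:** *Characterize $\mathrm{SUOL}(b)$ for finite label spaces.*

We have also left computation and random bits uncharged, and our responses cannot react to the learner's randomness. It would be interesting to know whether the constant of Theorem 1 survives without these conventions.

## Appendix A. Proof of Proposition 14

Put $\alpha=1/\log q$, and take $\zeta$ from (8) with $C=1$. Set
$$m_n=\lceil\alpha n\rceil,\qquad p_n=\zeta2^{-n-2},\qquad M_n=\lceil np_n^{-m_n}\rceil.$$
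Group the epochs into consecutive stages, with $M_n$ epochs in stage $n\ge1$. Let $b_t=n$ throughout stage $n$, so that $b_t\le1+\log t$.

In each epoch of stage $n$, draw a new list of $m_n$ independent uniform points. Generate the inputs from this list and from fresh points as in Section 6. This time the randomness of the lists is part of the process.

**The strong load.** In any $b$-schedule, the intervals crossing an epoch boundary cover $O(\log^2T)$ of the first $T$ rounds. In any other interval $I$, the listed inputs visit at most $\alpha b_I+1$ cells. The events that the fresh inputs visit more than $\varepsilon b_I/2$ cells are independent across intervals, and their probabilities tend to zero by (7). Since $|I|=O(1+\log\min I)$, Kolmogorov's strong law shows that the intervals where these events occur have density zero almost surely. Hence $\bar\kappa_b(\mathbb X)\le\alpha$.

**The target.** Cut $[0,1]$ into intervals so short that, with probability at least $1-1/n$, all list entries of stage $n$ fall in distinct intervals. Form $A_n$ by keeping each interval independently with probability $p_n$. Let $f^*$ equal $y_2$ on $A=\bigcup_nA_n$ and $y_1$ elsewhere. By Markov's inequality, $A$ has Lebesgue measure at most $\zeta/2$ with probability at least $1/2$.

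**Failure of every rule.** Fix a $b$-bit rule. Call an epoch *hard* if at least half of its times are hard. Given $R$, epochs are hard independently, each with probability at least $1/2$, by (8) and Markov's inequality.

So, with probability tending to one, stage $n$ has at least $M_n/4$ hard epochs and its entries lie in distinct intervals. Given this, some hard epoch has its entire list in $A_n$, except with probability at most
$$(1-p_n^{m_n})^{M_n/4}\le e^{-n/4}.$$
Almost surely, therefore, infinitely many hard epochs have their entire list in $A$.

Suppose that $A$ has measure at most $\zeta/2$. At each hard time of such an epoch, the argument of Section 6 gives a mistake probability of at least $\zeta/4$, conditionally on the past, $R$, $A$ and the tagged lists. By the strong law for bounded martingale differences, the average loss then does not tend to zero. Fubini's theorem gives a fixed set $A$ for which the rule fails with positive probability. ∎
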